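# A SHORT PROOF THAT RANDOM PARITY NETS OF SUITABLE SIZE ARE PATTERN RECOGNIZABLE

Claude

*Autonomous unpublished manuscript*

This note gives a short, self-contained proof of the theorem of Horibe [1]. Under his three assumptions on the patterns, a random net of parity organs of suitable size is one-to-one with high probability, and any fixed number of its outputs are asymptotically independent given the category.

The theorem in [1] leaves the size of the net unspecified. For $n$ input points and $L$ layers, each with at least $N$ organs of $2r+1\ge3$ input lines, we show that it suffices to have

$$N\ge 65\,n\log n,\qquad L-\log_{2r+1}n\to\infty,\qquad \log L=o(N).$$

Smaller nets suffice when the patterns are well separated. Conditions of this kind are unavoidable, and in general the order $n\log n$ cannot be lowered. The proof occupies sections 3–6.

## 1. Recognizability and earlier work.

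Write $\pi(A)$ for the number of elements of $A$. A *pattern* is a subset of the $n$ input points, identified with a binary sequence, and $\oplus$ denotes addition modulo 2. The pattern space $F$ is a set of patterns. It carries $K$ probability distributions, called *categories*.

Fix $d=2r+1\ge3$. Layer $0$ of the net consists of the input points, and layer $\lambda$, $1\le\lambda\le L$, consists of $N_\lambda$ organs. Each organ emits the sum modulo 2 of its $d$ input lines. Each line is connected to a uniformly chosen point of the preceding layer, independently of all other lines. Let $\varphi_\lambda(z)$ be the pattern produced at layer $\lambda$ by $z\in\{0,1\}^n$, and put $\varphi=\varphi_L$. All data except $d$ may depend on $n$, and limits are taken as $n\to\infty$.

The net is *pattern recognizable* if it has the following two properties ([1], sections 1, 7 and 8).

**(A)** With probability tending to 1, $\varphi$ is one-to-one on $F$.

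**(B)** Fix $s$, and choose a category and $s$ distinct output points. For a given net, let $\mu$ be the joint distribution of their signals under that category, with marginals $\mu_1,\dots,\mu_s$. Then
$$E\,\|\mu-\mu_1\times\cdots\times\mu_s\|\to0,$$
where $E$ is the expectation over the net and $\|\nu\|=\sum_g|\nu(g)|$.

When $\varphi$ is one-to-one, $f$ and $\varphi(f)$ give the same a posteriori probabilities to the categories. Independence is expressed in [1] by mixed moments and characteristic functions of $s$ outputs. These are expectations of bounded functions, so (B) implies both forms.

Horibe follows the area of one pattern through the layers by normal approximation, and the intersection of two patterns by enumerating connections. He argues for (A) one pair of patterns at a time, and outlines (B) by reference to his earlier work. We know of no other proof. Here one exact identity replaces the approximation and the enumeration. Its high moments give (A) for all pairs at once, and the resulting bound on the second moment gives (B).

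Several ideas are borrowed. The mean recursion $x\mapsto x^d$ and the separation of the case $f=f'$ by Assumption 3 are in [1]. For random parity formulas, in which organs are never shared, the recursion is exact; see Brodsky and Pippenger [2, Proposition 3.1]. The same layered model is studied for other purposes in [3] and [4]. Identity (3) below is a discrete form of the moment duality between Wright–Fisher models and branching annihilating particles [5], [6]. Section 6 follows the collision-probability proof of the leftover hash lemma [7], [8]. No result of these papers is assumed.

## 2. Assumptions on the patterns and on the net.

The assumptions on $F$ are those of [1].

**ASSUMPTION 1.** Every $f\in F$ has $\pi(f)=n/2$.

**ASSUMPTION 2.** There is an integer $h=h(n)$, $1\le h\le n/4$, such that $h\le\pi(f\cap f')\le n/2-h$ for all distinct $f,f'\in F$.

**ASSUMPTION 3.** $\zeta=\max_P\sum_{f\in F}P(f)^2\to0$, where $P$ runs over the categories.

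The first two will be used only to ensure that every $f\in F$, and every sum $f\oplus f'$ of distinct members of $F$, belongs to
$$Z=\{z:\ 2h\le\pi(z)\le n-2h\}.$$

Put $N=\min(N_1,\dots,N_L)$. We take the net so that
$$\frac{h\,d^L}{n}\to\infty,\qquad \frac{hN}{n}\to\infty,\qquad \frac{\log L}{N}\to0. \tag{1}$$
For property (A) only, we also require
$$N\ge65\,n\log(n/h). \tag{2}$$
Logarithms without a base are natural. The choice $h=1$ gives the conditions in the opening paragraphs.

## 3. Moments of the bias.

Fix an input $z$, and represent the signals $0,1$ by the signs $+1,-1$. The *bias* of layer $\lambda$ is its average sign,
$$x_\lambda=x_\lambda(z)=1-2\pi(\varphi_\lambda(z))/N_\lambda\qquad(N_0=n).$$
For even $k\ge2$ put $M_\lambda(k)=E\,x_\lambda^k$.

A parity organ multiplies the signs it receives. So, given the net up to layer $\lambda$, the signs $\xi_i$ of layer $\lambda+1$ are independent with mean $x_\lambda^d$.

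Draw $k$ organs $i_1,\dots,i_k$ of layer $\lambda+1$ uniformly with replacement, independently of the net. Then $x_{\lambda+1}^k$ is the average of $\xi_{i_1}\cdots\xi_{i_k}$ over the draws. Equal factors cancel in pairs. Hence, if $J$ is the number of organs drawn an odd number of times,
$$M_{\lambda+1}(k)=E\,x_\lambda^{dJ}. \tag{3}$$
Here $E$ also averages over the draws, and $0^0=1$.

Let $R$ be the number of draws that repeat an earlier draw. Then $J$ is even and $k-2R\le J\le k$. Whatever the earlier draws were, the $j$-th is a repeat with probability at most $(j-1)/N$. We use this in two ways.

First, $ER\le k^2/(2N)$. For $u,\theta\in[0,1]$, the inequality of arithmetic and geometric means gives $u^\theta\le\theta u+1-\theta\le u+1-\theta$. With $u=x_\lambda^{dk}$ and $\theta=J/k$, this yields
$$x_\lambda^{dJ}\le x_\lambda^{dk}+2R/k .$$
Taking expectations gives (4) below.

Secondly, let $k\le N/64$. A union bound over the sets of $\lceil k/3\rceil$ draws gives
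$$\Pr\{R>k/3\}\le2^k(k/N)^{k/3}\le2^{-k}.$$
If $R\le k/3$, then $dJ\ge k$ and so $x_\lambda^{dJ}\le x_\lambda^k$. Thus $M_{\lambda+1}(k)\le M_\lambda(k)+2^{-k}$, and summing over the layers gives (5). We have proved

**LEMMA 1.** *For every input $z$ and every even $k\ge2$,*
$$M_{\lambda+1}(k)\le M_\lambda(dk)+k/N\qquad(0\le\lambda<L), \tag{4}$$
$$M_\lambda(k)\le x_0^k+L\,2^{-k}\qquad(0\le\lambda\le L,\ \ k\le N/64). \tag{5}$$

## 4. Decay of the bias.

Assume (1), and put $a=n/h+\log L$. Then $L\to\infty$, $a=o(d^L)$ and $a=o(N)$. Let $t=d^m$ be the largest power of $d$ not exceeding $\min(d^{L-1},\sqrt{aN})$. Then
$$0\le m\le L-1,\qquad t/a\to\infty,\qquad t/N\to0.$$

Let $z\in Z$, so that $|x_0|\le1-4h/n$, and let $\lambda$ be $L-1$ or $L$. Apply (4) $m$ times, starting from $k=2$. The errors add up to $2(1+d+\cdots+d^{m-1})/N\le t/N$. For large $n$ we may then apply (5) with $k=2t$, and obtain
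$$M_\lambda(2)\le M_{\lambda-m}(2t)+\frac tN\le e^{-8ht/n}+L\,4^{-t}+\frac tN .$$
All three terms tend to 0. This gives

**LEMMA 2.** *Under (1),*
$$\eta=\max\{E\,x_\lambda(z)^2:\ z\in Z,\ \lambda=L-1,L\}\to0 .$$

The net is linear: $\varphi_\lambda(f)\oplus\varphi_\lambda(f')=\varphi_\lambda(f\oplus f')$. Therefore the *stimulating area* and the *intersecting stimulating area* of [1] are
$$\frac{\pi(\varphi(f))}{N_L}=\frac{1-x_L(f)}2,\qquad 
\frac{\pi(\varphi(f)\cap\varphi(f'))}{N_L}=\frac{1-x_L(f)-x_L(f')+x_L(f\oplus f')}4 .$$
For distinct $f,f'\in F$, their mean square deviations from $1/2$ and $1/4$ are at most $\eta$. Also $\Pr\{\varphi(f)=\varphi(f')\}\le\eta$, since this event means $x_L(f\oplus f')=1$.

## 5. One-to-one correspondence on the whole pattern space.

Assume (2), and let $k$ be the largest even integer not exceeding $N/64$. For large $n$,
$$k\ge N/65\ge n\log(n/h)\ge 4n/3 .$$

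If $\varphi$ is not one-to-one on $F$, then by linearity $\varphi(z)=0$ for some $z\in Z$. For $z\in Z$ put $w=\min(\pi(z),n-\pi(z))\ge2h$. Since $\varphi(z)=0$ means $x_L=1$, inequality (5) gives
$$\Pr\{\varphi(z)=0\}\le M_L(k)\le(1-2w/n)^k+L2^{-k}\le(h/n)^{2w}+L2^{-k}.$$
At most $2\binom nw\le2\,(en/(2h))^w$ inputs have a given value of $w$. Put $q=eh/(2n)$, so that $q<1/2$. Summing over $Z$ bounds the probability of failure by
$$2\sum_{w\ge2h}q^w+L2^{n-k}\le4q^{2h}+L2^{-k/4}.$$
Finally, $4q^{2h}\le4q^2\,2^{2-2h}=4e^2(h2^{-h})^2/n^2<8/n^2$. Hence

**LEMMA 3.** *Under Assumptions 1 and 2 and condition (2), for large $n$ the map $\varphi$ is one-to-one on $F$ with probability at least $1-8/n^2-L\,2^{-N/260}$.*

## 6. Independence of the output signals.

Choose a category $P$ and $s$ distinct output points. Let $\mu$ be as in (B), and let $U$ be the uniform distribution on $\{0,1\}^s$. By the Cauchy–Schwarz inequality,
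$$\|\mu-U\|^2\le2^s\sum_g\mu(g)^2-1 .$$
The sum on the right is the probability that two patterns $f,f'$, drawn independently from $P$, give the same $s$ signals.

Fix $f$, $f'$ and the net up to layer $L-1$, and put $y=x_{L-1}(f\oplus f')^d$. Each of the $s$ organs independently gives the same signal on $f$ and $f'$ with probability $(1+y)/2$. Moreover
$$(1+y)^s-1\le2^s|y|\le2^s\,x_{L-1}(f\oplus f')^2.$$
Separating the terms with $f=f'$, we obtain
$$E\|\mu-U\|^2\le2^s\sum_{f,f'}P(f)P(f')\,E\,x_{L-1}(f\oplus f')^2\le2^s(\zeta+\eta). \tag{6}$$

Each marginal $\mu_i$ is within $\|\mu-U\|$ of the uniform distribution on $\{0,1\}$. Replacing the factors one at a time shows that $\mu_1\times\cdots\times\mu_s$ is within $s\|\mu-U\|$ of $U$. We conclude

**LEMMA 4.** *Under Assumptions 1 and 2, for every category and any $s$ distinct output points,*
$$E\,\|\mu-\mu_1\times\cdots\times\mu_s\|\le(s+1)\sqrt{2^s(\zeta+\eta)} .$$

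Lemmas 2, 3 and 4 together give

**THEOREM.** *Fix $r\ge1$. Suppose that the pattern space satisfies Assumptions 1–3, and that the random net of parity organs with $d=2r+1$ input lines satisfies (1).*

(i) *Uniformly over distinct $f,f'\in F$, the stimulating area and the intersecting stimulating area of the outputs tend in mean square to $1/2$ and $1/4$, and $\Pr\{\varphi(f)=\varphi(f')\}\to0$.*

(ii) *For every fixed $s$, property (B) holds uniformly over the categories and the choices of $s$ output points.*

(iii) *If also $N\ge65\,n\log(n/h)$, then property (A) holds, and so the net is pattern recognizable.*

## 7. On the size of the net.

This section is not needed for the proof. It shows that the restrictions above come from the net itself. We use $1-u\ge e^{-2u}$ for $0\le u\le1/2$.

*The conditions (1).* Suppose that $N_1=N$, as in [1], and that some pair in $F$ has $\pi(f\oplus f')=2h$. With probability $(1-2h/n)^{dN}\ge e^{-4dhN/n}$, no line of the first layer meets $f\oplus f'$, and then $\varphi(f)=\varphi(f')$. So (i) requires $hN/n\to\infty$.

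Since $J\le k$, identity (3) gives $M_{\lambda+1}(k)\ge M_\lambda(dk)$. For the same pair, if $h\le n/8$, it follows that
$$E\,x_L(f\oplus f')^2\ge(1-4h/n)^{2d^L}\ge e^{-16hd^L/n}.$$
In that case (i) also requires $hd^L/n\to\infty$.

Some upper bound on $L$ is needed too. Let all layers have $N$ organs. For a given input, each layer has all its signals equal with conditional probability at least $2^{-N}$, and the same then holds in every later layer. Take distinct $f,f',f''\in F$. If $L/2^N\to\infty$, both $\varphi(f\oplus f')$ and $\varphi(f\oplus f'')$ are constant sequences with probability tending to 1. Two of the three patterns then have the same image.

*The condition (2).* When $h$ is of order $n$, this asks only for width of order $n$. When $h=o(n)$, it is best possible up to a factor depending on $d$. To see this, suppose that
$$N_1\le\frac{n\log(n/h)}{4d}.$$
The number $v$ of input points met by no line has mean $n(1-1/n)^{dN_1}\ge\sqrt{nh}$. Its variance is at most its mean, because $1-2/n\le(1-1/n)^2$. By Chebyshev's inequality, with probability tending to 1 the number of values of $\varphi$ is at most
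$$2^{n-v}\le2^{\,n-\sqrt{nh}/2}.$$

Now let $F$ be maximal subject to Assumptions 1 and 2, as in the Gilbert–Varshamov argument. Every set of $n/2$ input points lies within Hamming distance $2h$ of some $f\in F$ or of the complement of such an $f$. Hence
$$\pi(F)\ge\frac{2^n}{2(n+1)\,(en/(2h))^{2h}}=2^{\,n-o(\sqrt{nh})}.$$
The uniform distribution on $F$ satisfies Assumption 3, yet with probability tending to 1 the map $\varphi$ is not one-to-one on $F$.

*The estimate in [1].* Section 9 of [1] proposes, for large $h$, layers of $cn$ organs with constant $c\ge1$, and depth about $\log n/\log d$. If $h\to\infty$, these sizes satisfy (1). So the limiting areas, the separation of each pair and the independence all hold at exactly the proposed size. If also $h=o(n)$, the preceding example shows that at this size $\varphi$ need not be one-to-one on the whole of $F$.

*The number of outputs in (B).* One cannot take all $N_L$ outputs at once. Suppose that $N_L\ge2n$ in the Theorem. By (6) with $s=1$ and Markov's inequality, with probability tending to 1 at least nine tenths of the marginals give each signal probability at most $0.6$. The product of all the marginals then gives $\varphi(F)$ mass at most $2^n(0.6)^{1.8n}\le(0.8)^n$, whereas the joint distribution gives it mass 1. Thus independence has to be understood for groups of $s$ outputs, as in section 8 of [1].
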